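# On Convex and Nonconvex Merit Functions for the Variable Metric Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** In convex programming, the variable metric proximal point algorithm is a descent method for a convex function, the Moreau–Yosida regularization. This paper asks what remains of that function when the derivative of the operator is only nearly symmetric. We fix the proximation parameter at one and assume that a solution exists and that the Jacobians of the Yosida approximation are sectorial with half–angle $\theta<\pi/2$. It is shown that the objective function survives but its convexity does not. There is a canonical function that decreases along every direction whose relative distance from the proximal step is less than $\cos\theta$, and this constant is sharp. On the other hand, for every $\theta>0$ and $\mu\in(0,1]$ there is a smooth $\theta$–sectorial operator, strongly monotone with modulus $\mu$ and acting in dimension at most $6/\mu$, for which no continuous quasi–convex function tolerates the relative deviation $12\sqrt\mu\,(5\log_2(2/\mu))^{2+4\cot^2\theta}$. The distance to the solution tolerates any deviation below $\sqrt{\mu/(1+\mu)}$. Thus, for each fixed $\theta>0$ and in the worst case over all dimensions, the distance is the best convex merit function up to a polylogarithmic factor.

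**Key Words** maximal monotone operator, variable metric proximal point algorithm, merit function, sectorial operator, convex Lyapunov function

## 1 INTRODUCTION

In [5], Burke and Qian introduced the variable metric proximal point algorithm (VMPPA) for the inclusion
$$0\in T(z),$$
where $T$ is maximal monotone. The method multiplies the proximal step $D(z)$ by a matrix $H$. In [15], they prove super–linear convergence of matrix secant implementations, and they attribute the complexity of their safeguard to the lack of an objective function for a line search. The safeguard is
$$\|(H-I)D(z)\|\le\gamma(z)\|D(z)\|,\qquad \gamma(z):=\frac{\|D(z)\|}{2\|z-\bar z\|+3\|D(z)\|},\tag{1.1}$$
where $\bar z$ is the solution. On ill–conditioned problems $\gamma(z)$ can be very small. When $T$ is a subdifferential, by contrast, the Moreau–Yosida regularization decreases along $HD(z)$ for every tolerance below one. The experiments in [15] use the constant tolerance $0.5$.

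The analysis in [15] separates two cases, symmetric derivatives and arbitrary ones. This suggests a question about the cases in between. *If the derivative of $D$ is nearly symmetric, is there an objective function for the VMPPA, and can it be taken convex?* We measure asymmetry by the half–angle $\theta$ of a sector containing the numerical range of the Jacobians of $-D$. For an operator that is strongly monotone with modulus $\mu\le 1$, with proximation parameter one, the worst–case tolerances over all dimensions are as follows.

| Operator | Any merit function | Convex merit function |
|---|---|---|
| subdifferential ($\theta=0$) | $1$ | $1$ |
| affine, $\theta$–sectorial | at least $\cos\theta$ | at least $\cos\theta$ |
| $\theta$–sectorial, fixed $\theta>0$ | at least $\cos\theta$ | $\sqrt\mu$, up to a power of $\log(2/\mu)$ |

The last row is the contribution of this paper, and its last entry is the main result. However small $\theta>0$ is, convex functions certify essentially no more than the distance to the solution certifies for every strongly monotone operator. In the same example, they cannot improve the pointwise tolerance (1.1) by more than a polylogarithmic factor.

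The convergence theories in [5, 6, 12, 14] measure progress by a distance, in a fixed or slowly varying metric. Constant relative errors are usually handled by adding a projection step [17]. Sectorial operators are classical, as is their relation to cyclic monotonicity [2, 3]. Our objective function is a distance in the Jacobi–Agmon metric [1], and resembles the quasi–potential of Freidlin and Wentzell [9]. The closest earlier work is that of Boulmezaoud, Cieutat, and Daniilidis [7], who use a second–order equation to recover a convex function from the norm of its gradient. We use the same equation for fields that are not gradients. In the linear case, our angle estimate reduces to a classical property of the polar decomposition; compare [11].

Stable linear differential inclusions always have convex Lyapunov functions [13], whereas stabilizable switched systems need not [4]. We know of no earlier bound on what convex functions can certify for monotone operators. Our example uses Rockafellar's interpolation by a maximum of affine functions [16]. Counterexamples in optimization are often obtained by interpolating a cycle [10]. Here a cycle would also rule out nonconvex merit functions, so we use a configuration that branches.

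In Section 2, we define merit functions and record what the distance achieves. The objective function is constructed in Section 3. The bound for convex merit functions is proved in Section 4.

## 2 MERIT FUNCTIONS FOR THE VMPPA

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone with $S:=T^{-1}(0)\ne\emptyset$. We take the proximation parameter to be a constant $\lambda$, as in the experiments of [15]. After replacing $T$ by $\lambda T$, we may assume that $\lambda=1$. Set
$$D:=(I+T)^{-1}-I,\qquad F:=-D .$$
Then $F(z)=v$ if and only if $v\in T(z-v)$. The map $F$ is firmly nonexpansive, and its zero set is the closed convex set $S$. The VMPPA moves from $z^k$ in the direction $H_kw^k$, where $w^k\approx D(z^k)$.

**Definition 2.1** *A vector $s$ is $\xi$–admissible at $z$ if $\|s-D(z)\|\le\xi\|D(z)\|$. A continuous function $f:\mathbb R^n\to\mathbb R$ is a $\xi$–merit function for $T$ if, for every $z\notin S$ and every $s$ that is $\xi$–admissible at $z$, we have $f(z+ts)<f(z)$ for all sufficiently small $t>0$.*

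**Remarks.**

1) If $\|(I-H)w\|\le\xi'\|w\|$ and $\|w-D(z)\|\le\delta'\|w\|$ with $\delta'<1$, then $Hw$ is $\xi$–admissible for $\xi=(\xi'+\delta')/(1-\delta')$.

2) Conversely, every $\xi$–admissible vector equals $HD(z)$ for a symmetric $H$ with $\|I-H\|\le\xi$. One takes $H-I$ to be a multiple of a reflection or of the identity. If $\xi<1$, then $H$ is positive definite.

**Lemma 2.1** *Let $\bar z\in S$.*

*(a) If $z\notin S$ and $\xi<\|D(z)\|/\|z-\bar z\|$, then $\langle s,z-\bar z\rangle<0$ for every $s$ that is $\xi$–admissible at $z$. In particular, this holds for $\xi=\gamma(z)$.*

*(b) If $T$ is strongly monotone with modulus $\mu$, then $F$ is strongly monotone with modulus $\nu:=\mu/(1+\mu)$, and $\|\cdot-\bar z\|^2$ is a $\xi$–merit function for every $\xi<\sqrt\nu$.*

**Proof.** For admissible $s$,
$$\langle s,z-\bar z\rangle\le-\langle F(z),z-\bar z\rangle+\xi\|F(z)\|\,\|z-\bar z\| .\tag{2.1}$$
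Part (a) follows from $\langle F(z),z-\bar z\rangle\ge\|F(z)\|^2$.

For (b), set $v=F(z)-F(z')$ and $p=z-z'-v$, so that $\langle v,p\rangle\ge\mu\|p\|^2$. Then
$$\langle v,p+v\rangle-\nu\|p+v\|^2=\langle v,p\rangle-\mu\|p\|^2+\frac{\|v-\mu p\|^2}{1+\mu}\ge0 .$$
Hence $\langle F(z),z-\bar z\rangle$ is at least $\nu\|z-\bar z\|^2$ and at least $\|F(z)\|^2$. It is therefore at least their geometric mean, and (2.1) applies. ■

## 3 AN OBJECTIVE FUNCTION

### 3.1 Sector Hypotheses

**Definition 3.1** *Let $0\le\theta<\pi/2$. A matrix $M\in\mathbb R^{n\times n}$ is $\theta$–sectorial if*
$$2\cos\theta\,\langle Ma,b\rangle\le\langle Ma,a\rangle+\langle Mb,b\rangle\qquad\text{for all }a,b\in\mathbb R^n .\tag{3.1}$$
*A locally Lipschitz map is $\theta$–sectorial if its Jacobian is $\theta$–sectorial almost everywhere.*

Taking $b=0$ shows that the symmetric part $P$ of $M$ is positive semidefinite. If $P$ is definite, write $M=P^{1/2}(I+A)P^{1/2}$ with $A$ skew. Then (3.1) says that $\|I+A\|\le1/\cos\theta$, that is, $\|A\|\le\tan\theta$. This is the usual condition that the numerical range lie in the sector $|\arg\zeta|\le\theta$.

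**Lemma 3.1** *(a) The $\theta$–sectorial matrices form a closed convex cone. It contains the symmetric positive semidefinite matrices, and the matrices $I+A$ with $A$ skew and $\|A\|\le\tan\theta$.*

*(b) If $M$ is $\theta$–sectorial, so are $M(I+M)^{-1}$ and $B^TMB$, for any matrix $B$ with $n$ rows.*

*(c) If $(1-\cos\theta)t\ge2\|E\|$ and $t\geq 0$, then $tI+E$ is $\theta$–sectorial.*

**Proof.** Part (a) and the claim about $B^TMB$ follow directly from (3.1). For $M(I+M)^{-1}$, substitute $a=(I+M)a'$ and $b=(I+M)b'$. The required inequality is then the sum of (3.1) for $a',b'$ and
$$2\cos\theta\,\langle Ma',Mb'\rangle\le\|Ma'\|^2+\|Mb'\|^2.$$
In (c), the left side of (3.1) is at most $\cos\theta\,(t+\|E\|)(\|a\|^2+\|b\|^2)$, and the right side is at least $(t-\|E\|)(\|a\|^2+\|b\|^2)$. ■

We require the following hypothesis.

**(H$_\theta$)** The map $F=-D$ is $\theta$–sectorial.

**Remarks.**

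1) If $T$ is a subdifferential, then $F$ is the gradient of the Moreau–Yosida regularization, and (H$_0$) holds.

2) If $T$ is continuously differentiable and $\theta$–sectorial, then (H$_\theta$) holds by Lemma 3.1(b).

3) If $T$ is $m$–cyclically monotone with $m\ge3$, then so are $F=(I+T^{-1})^{-1}$ and its Jacobians. By Asplund's theorem [2], such matrices are $\pi/m$–sectorial. Thus (H$_{\pi/m}$) holds.

4) The hypothesis places no restriction on the conditioning of $T$.

### 3.2 The Function and Its Descent Properties

Define
$$f_T(z):=\inf\int_0^1\|D(x(t))\|\,\|x'(t)\|\,dt,\tag{3.2}$$
where the infimum is over Lipschitz curves with $x(0)\in S$ and $x(1)=z$. This function is locally Lipschitz, nonnegative, and zero exactly on $S$. Its definition does not involve $\theta$.

**Theorem 3.1** *Suppose that (H$_\theta$) holds.*

*(i) For almost every $z$,*
$$\|\nabla f_T(z)\|=\|F(z)\|\qquad\text{and}\qquad\langle\nabla f_T(z),F(z)\rangle\ge\cos\theta\,\|F(z)\|^2 .$$

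*(ii) If $s$ is $\xi$–admissible at $z$ and $t\ge0$, then*
$$f_T(z+ts)\le f_T(z)-t(\cos\theta-\xi)\|D(z)\|^2+\tfrac12t^2\|s\|^2 .$$
*In particular, $f_T$ is a $\xi$–merit function for every $\xi<\cos\theta$.*

*(iii) If $T$ is strongly monotone with modulus $\mu$, and $\nu=\mu/(1+\mu)$, then*
$$\tfrac\nu2\|z-\bar z\|^2\le f_T(z)\le\tfrac1{2\nu}\|D(z)\|^2 .$$

**Proof.** (i) Fix $\bar z\in S$. Since $S$ is convex and $F$ vanishes on it, the curves in (3.2) may be required to start at $\bar z$.

Let $\varrho_\epsilon$ be a mollifier supported in the ball of radius $\epsilon$, and set
$$F_\epsilon:=\varrho_\epsilon*F-(\varrho_\epsilon*F)(\bar z),\qquad a_\epsilon:=(\|F_\epsilon\|^2+\epsilon)^{1/2}.$$
Then $F_\epsilon$ is smooth and $\theta$–sectorial, $F_\epsilon(\bar z)=0$, and $\|F_\epsilon-F\|\le2\epsilon$. Let $d_\epsilon$ be the distance from $\bar z$ in the complete Riemannian metric $a_\epsilon^2\|dx\|^2$.

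Since $a_\epsilon\to\|F\|$ uniformly, testing with a fixed curve gives $\limsup d_\epsilon\le f_T$. By the Cauchy–Schwarz inequality,
$$\|F\|\le\|F_\epsilon\|+2\epsilon\le\sqrt{1+4\epsilon}\;a_\epsilon ,$$
so $f_T\le\sqrt{1+4\epsilon}\,d_\epsilon$. Therefore $d_\epsilon\to f_T$ pointwise.

Let $z\ne\bar z$ be a point at which $d_\epsilon$ is differentiable. Choose a minimizing geodesic $x:[0,\tau]\to\mathbb R^n$ from $\bar z$ to $z$, parametrized so that $\|x'\|=a_\epsilon(x)$. Write $v=F_\epsilon(x)$ and $M=\nabla F_\epsilon(x)$. The Euler–Lagrange equation is
$$x''=a_\epsilon\nabla a_\epsilon=M^Tv ,$$
and $v'=Mx'$. Hence, by (3.1),
$$\frac d{dt}\Big(\langle v,x'\rangle-\cos\theta\,\|v\|^2\Big)=\langle Mx',x'\rangle+\langle Mv,v\rangle-2\cos\theta\,\langle Mx',v\rangle\ge0 .$$
Since $v(0)=0$, we obtain $\langle v,x'\rangle\ge\cos\theta\,\|v\|^2$ at $t=\tau$.

Now $d_\epsilon(x(t))=\int_0^ta_\epsilon(x)^2$, so $\langle\nabla d_\epsilon(z),x'(\tau)\rangle=a_\epsilon(z)^2$. Also $\|\nabla d_\epsilon(z)\|\le a_\epsilon(z)=\|x'(\tau)\|$. These two facts force $\nabla d_\epsilon(z)=x'(\tau)$. Thus
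$$\langle\nabla d_\epsilon,F_\epsilon\rangle\ge\cos\theta\,\|F_\epsilon\|^2\quad\text{almost everywhere.}$$
The functions $d_\epsilon$ are locally equi–Lipschitz, so their gradients converge to $\nabla f_T$ weak$^*$ on bounded sets. Since $F_\epsilon\to F$ uniformly, the inequality in (i) follows.

At a point $z$ where $f_T$ is differentiable, (3.2) gives $\|\nabla f_T(z)\|\le\|F(z)\|$. For the reverse inequality, suppose $z\notin S$ and let $r>0$ be small. Take a curve that attains $f_T(z)$ to within $r^2$, and let $y$ be its last point with $\|y-z\|=r$. Then
$$f_T(y)+r(\|F(z)\|-r)\le f_T(z)+r^2 .$$
Dividing by $r$ and letting $r\downarrow0$ gives $\|\nabla f_T(z)\|\ge\|F(z)\|$.

(ii) Let $\mathcal R$ be the set of orthogonal matrices $R$ with $\langle Ra,a\rangle\ge\cos\theta\,\|a\|^2$ for all $a$. Fix $s$, and set $\psi(v):=\max_{R\in\mathcal R}\langle Rv,s\rangle$. This function is Lipschitz with constant $\|s\|$.

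By (i), for almost every $x$ a plane rotation in $\mathcal R$ (or the identity) maps $F(x)$ to $\nabla f_T(x)$. Hence $\langle\nabla f_T,s\rangle\le\psi(F)$ almost everywhere. By Fubini's theorem and continuity, for every $z$,
$$f_T(z+ts)-f_T(z)\le\int_0^t\psi(F(z+\tau s))\,d\tau\le t\,\psi(F(z))+\tfrac12t^2\|s\|^2 .$$
If $\|s+F(z)\|\le\xi\|F(z)\|$, then $\psi(F(z))\le-(\cos\theta-\xi)\|F(z)\|^2$.

(iii) By Lemma 2.1, $\|F(x)\|\ge\nu\|x-\bar z\|$, which gives the lower bound. The solution of $x'=-F(x)$, $x(0)=z$, converges to $\bar z$ and satisfies $\|F(x(t))\|\le e^{-\nu t}\|F(z)\|$. Hence $f_T(z)\le\int_0^\infty\|F(x(t))\|^2dt\le\|F(z)\|^2/(2\nu)$. ■

**Remarks.**

1) If $T$ is a subdifferential, then (i) gives $\nabla f_T=F$. Thus $f_T$ is the Moreau–Yosida regularization minus its minimum value.

2) Suppose that $T$ is affine, so that $F(z)=M(z-\bar z)$, and set $P=(M^TM)^{1/2}$. Then $\|F(z)\|=\|P(z-\bar z)\|$. The previous remark, applied to the field $P(z-\bar z)$, shows that $f_T(z)=\frac12\langle P(z-\bar z),z-\bar z\rangle$. In this case $f_T$ is convex.

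3) The constant $\cos\theta$ is sharp under (H$_\theta$). Let $\theta>0$, and let $F$ be $\cos\theta$ times the rotation of $\mathbb R^2$ through $\theta$. This map is firmly nonexpansive and $\theta$–sectorial. If $\xi>\cos\theta$, then at every $z\ne0$ both inward and outward directions are $\xi$–admissible. A $\xi$–merit function would then have no minimizer on the annulus $1\le\|z\|\le2$, which is impossible.

4) We do not claim that $f_T$ is cheap to evaluate, but (ii) can be used without evaluating it. Let $\xi<\cos\theta$ and $z^{k+1}=z^k+ts^k$, where $s^k$ is $\xi$–admissible and $t=(\cos\theta-\xi)/(1+\xi)^2$. Then $\sum_k\|D(z^k)\|^2<\infty$. In the setting of (iii),
$$f_T(z^{k+1})\le\Big(1-\nu\,\frac{(\cos\theta-\xi)^2}{(1+\xi)^2}\Big)f_T(z^k).$$

## 4 CONVEX MERIT FUNCTIONS

The first two remarks above might suggest that $f_T$ can always be replaced by a convex function at a moderate cost. We now show that it cannot. Throughout this section, $0<\theta<\pi/2$ and
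$$q:=2+4\cot^2\theta .$$

**Theorem 4.1** *Let $0<\mu\le1$ and $\Lambda:=(5\log_2(2/\mu))^q$. There exist $n\le6/\mu$, a $C^\infty$ map $T:\mathbb R^n\to\mathbb R^n$, a finite set $Z\subset\mathbb R^n\setminus\{0\}$, and a number $\xi_0>0$ with the following properties.*

*(i) $T$ is $\theta$–sectorial and strongly monotone with modulus $\mu$, and $T(0)=0$. In particular, (H$_\theta$) holds.*

*(ii) $\xi_0\le12\Lambda\sqrt\mu$, and $\xi_0\le256\Lambda^2\gamma(z)$ for every $z\in Z$.*

*(iii) For every convex $f:\mathbb R^n\to\mathbb R$, there are $z\in Z$ and a vector $s$, $\xi_0$–admissible at $z$, such that $f(z+ts)\ge f(z)$ for all $t\ge0$.*

*(iv) No continuous quasi–convex function is a $\xi_0$–merit function for $T$.*

The set $Z$ is arranged so that, for each $z\in Z$, the point $z+F(z)$ is very close to the midpoint of two other points of $Z$. This is incompatible with descent at the point of $Z$ where a convex function is largest. The difficulty is to interpolate such data by a sectorial operator. We do this in three steps.

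### 4.1 A Planar Map

For the gradient of a convex function, the numbers $\Gamma_{ij}$ below satisfy $\Gamma_{12}+\Gamma_{20}+\Gamma_{01}\ge0$. Since $\Gamma_{01}=0$, the next lemma shows that this inequality can fail badly for every $\theta>0$. The price is the large value of $\Gamma_{21}$.

**Lemma 4.1** *Let $0<\delta<1$ and $\eta:=\delta^q$. There are a $C^\infty$ $\theta$–sectorial map $G:\mathbb R^2\to\mathbb R^2$ and points $X_0,X_1,X_2$ such that $G(X_0)=0$ and the numbers $\Gamma_{ij}:=\langle G(X_i),X_i-X_j\rangle$ satisfy*
$$\Gamma_{10}\le\delta,\qquad\Gamma_{20}\le\delta,\qquad\Gamma_{12}\le\delta-1,\qquad\Gamma_{21}\le\delta/\eta .$$

**Proof.** Set $\beta=2/q\in(0,1)$, so that $2\beta/(1-\beta)=\tan^2\theta$ and $\eta^\beta=\delta^2$. On the half–plane $y>0$, define
$$G_0(x,y):=\delta^{-1}\Big(xy^\beta,\;-\tfrac\beta2x^2y^{\beta-1}\Big).$$
Its Jacobian is given by
$$\delta\,\nabla G_0=\begin{pmatrix}y^\beta&\beta xy^{\beta-1}\\-\beta xy^{\beta-1}&\frac{\beta(1-\beta)}2x^2y^{\beta-2}\end{pmatrix}=B\begin{pmatrix}1&\tan\theta\\-\tan\theta&1\end{pmatrix}B,$$
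where $B=\operatorname{diag}\big(y^{\beta/2},\,\sqrt{\beta(1-\beta)/2}\;xy^{\beta/2-1}\big)$. By Lemma 3.1, $G_0$ is $\theta$–sectorial.

Take $X_0=(0,\eta)$, $X_1=(\delta,1)$, and $X_2=(1,\eta)$. Then
$$G_0(X_0)=0,\qquad G_0(X_1)=\Big(1,-\frac{\beta\delta}2\Big),\qquad G_0(X_2)=\Big(\delta,-\frac{\beta\delta}{2\eta}\Big).$$
The first three inequalities are immediate for $G_0$, and
$$\Gamma_{21}=\delta(1-\delta)+\frac{\beta\delta(1-\eta)}{2\eta}\le\delta\Big(1+\frac{1-\eta}\eta\Big)=\frac\delta\eta .$$

It remains to extend $G_0$ to the plane. Choose a closed disc $\Delta$, with center $C$ and radius $r$, that lies in $\{y>0\}$ and contains the three points. Let $\chi$ be smooth, compactly supported in $\{y>0\}$, and equal to one on an open set $U\supset\Delta$. Let $\omega:\mathbb R\to\mathbb R$ be smooth and convex, with $\omega=0$ on $(-\infty,0]$ and $\omega'>0$ on $(0,\infty)$. Set
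$$\Phi(X):=\omega(\|X-C\|^2-r^2),\qquad G:=\chi G_0+t\nabla\Phi .$$
Then $G=G_0$ on $\Delta$. For $t\ge 0$, Lemma 3.1(a) shows that $\nabla G$ is $\theta$–sectorial on $U$ and outside the support of $\chi$. On the compact set $\operatorname{supp}\chi\setminus U$, the Hessian of $\Phi$ is uniformly positive definite. By Lemma 3.1(a) and (c), $\nabla G$ is $\theta$–sectorial there as well once $t$ is large. ■

### 4.2 A Map Adapted to a Cyclic Order

Let $m\ge0$ be an integer, and set
$$N:=2^m,\qquad L:=3N,\qquad\delta:=\frac1{5(m+1)},\qquad\eta:=\delta^q\le\frac1{25}.\tag{4.1}$$
We index the standard basis $\{e_k\}$ of $\mathbb R^L$ by the integers modulo $L$.

**Lemma 4.2** *There is a $C^\infty$ $\theta$–sectorial map $K:\mathbb R^L\to\mathbb R^L$ with $K(0)=0$ such that, for all $k$,*

*(a) $\langle K(e_k),e_k\rangle<1/2$,*

*(b) $\langle K(e_k),e_k-e_{k'}\rangle<1$ for all $k'$, and*

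*(c) $\langle K(e_k),e_k-e_{k+h}\rangle<-\eta$ for $1\le h\le N$.*

**Proof.** For each level $j=0,\dots,m$, partition $\{0,\dots,L-1\}$ into consecutive blocks of length $2^j$. For a block $J$, let $J^+$ be the next block of the same level in the cyclic order. With the data of Lemma 4.1, define linear maps $B_J:\mathbb R^L\to\mathbb R^2$ by
$$B_Jy:=\Big(\sum_{k\in J}y_k\Big)(X_1-X_0)+\Big(\sum_{k\in J^+}y_k\Big)(X_2-X_0),$$
and set
$$K(y):=2\eta\sum_JB_J^T\,G(X_0+B_Jy),$$
where the sum is over the blocks of all levels. Then $K(0)=0$, and $K$ is $\theta$–sectorial by Lemma 3.1.

Let $i_J(k)$ equal $1$ for $k\in J$, $2$ for $k\in J^+$, and $0$ otherwise. Then $X_0+B_Je_k=X_{i_J(k)}$, and so
$$\langle K(e_k),e_k\rangle=2\eta\sum_J\Gamma_{i_J(k),0},\qquad\langle K(e_k),e_k-e_{k'}\rangle=2\eta\sum_J\Gamma_{i_J(k),\,i_J(k')} .$$
A term vanishes unless $i_J(k)\ne0$. For fixed $k$, this leaves $2(m+1)=2/(5\delta)$ terms in each sum. In the first sum each is at most $\delta$, and in the second each is at most $\delta/\eta$. The two expressions are therefore at most $4\eta/5$ and $4/5$, which proves (a) and (b).

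Now let $k'=k+h$ with $1\le h\le N$. No term equals $\Gamma_{21}$, because $k\in J^+$ and $k+h\in J$ would force $h$ to be congruent modulo $3N$ to one of $N+1,\dots,3N-1$. Hence every term is at most $\delta$.

At least one term equals $\Gamma_{12}$. Indeed, represent $k$ by an integer, and let $j\le m$ be the largest level with $\lfloor k/2^j\rfloor\ne\lfloor(k+h)/2^j\rfloor$. These two integers differ by exactly one. If $j<m$, this follows from the maximality of $j$, and if $j=m$, it follows from $h\le N$. Thus $k\in J$ and $k+h\in J^+$ for some block $J$ of level $j$. Consequently,
$$\langle K(e_k),e_k-e_{k+h}\rangle\le2\eta\Big(\frac25-1\Big)<-\eta .\qquad■$$

### 4.3 The Operator

**Proof of Theorem 4.1.** Take $m=\lfloor\log_2(1/\mu)\rfloor$ in (4.1). Then
$$\frac1{2\mu}<N\le\frac1\mu,\qquad\frac1\eta\le\Lambda .$$
We work in $\mathbb R^n=\mathbb R^L\times\mathbb R^L$, so that $n=6N\le6/\mu$.

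*Step 1: the points.* Define a function $g$ on the integers modulo $L$ by
$$g(0)=1,\qquad g(h)=(1+\eta)\,\frac{N+1-h}N\quad(1\le h\le N),\qquad g(h)=0\quad(N<h<L).$$
Let $\rho:=1/(20\sqrt N)$. For each index $k$ and each $\sigma\in\{-1,1\}^L$, set
$$x(k,\sigma):=\sum_j\sigma_j\,g(k-j)\,e_j,\qquad p(k,\sigma):=\big(x(k,\sigma),\,\rho e_k\big).$$
Since $\|x(k,\sigma)\|^2\le1+N(1+\eta)^2$, we have $\|p(k,\sigma)\|\le1.5\sqrt N$.

*Step 2: interpolation.* Consider the affine functions
$$\ell_{k,\pm}(x,y):=\pm x_k-\tfrac12+\langle K(e_k),\,e_k-y/\rho\rangle .$$
By Lemma 4.2(a), they are all negative at the origin. Moreover,
$$\ell_{k,\pm}(p(k',\sigma))=\pm\sigma_k\,g(k'-k)-\tfrac12+\langle K(e_k),e_k-e_{k'}\rangle .$$
We evaluate this in three cases.

- If $k'=k$, it equals $\frac12$ for the sign $\sigma_k$ and $-\frac32$ for the other sign.
- If $k'=k+h$ with $1\le h\le N$, it is less than $(1+\eta)-\frac12-\eta=\frac12$, by Lemma 4.2(c).
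- Otherwise $g(k'-k)=0$, and it is less than $\frac12$ by Lemma 4.2(b).

Hence the maximum of $0$ and all the functions $\ell_{k,\pm}$ is a convex function that vanishes near the origin and coincides with $\ell_{k,\sigma_k}$ near $p(k,\sigma)$. Mollifying it at a small enough scale gives a smooth convex function $\varphi$ with
$$\nabla\varphi(0)=0,\qquad\nabla\varphi(p(k,\sigma))=\big(\sigma_ke_k,\,-K(e_k)/\rho\big).$$
Define
$$T(x,y):=\mu\,(x,y)+\frac\eta2\Big[\nabla\varphi(x,y)+\big(0,\,K(y/\rho)/\rho\big)\Big].$$
By Lemma 3.1, the bracketed map is $\theta$–sectorial, and hence monotone. It vanishes at the origin. This proves (i).

For $p=p(k,\sigma)$, we have $T(p)=\mu p+\frac\eta2(\sigma_ke_k,0)$. Let $Z$ consist of the points
$$z(k,\sigma):=p+T(p)=(1+\mu)p+\tfrac\eta2(\sigma_ke_k,0).$$
At $z=z(k,\sigma)$,
$$F(z)=\mu p+\tfrac\eta2(\sigma_ke_k,0),\qquad\|F(z)\|\ge\frac\eta2,\qquad\|z\|\le3.2\sqrt N .\tag{4.2}$$
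The lower bound holds because the $x_k$ coordinate of $F(z)$ is $\sigma_k(\mu+\eta/2)$. In particular, $0\notin Z$.

*Step 3: branching.* Fix $z=z(k,\sigma)$. Let $\sigma^\pm$ be obtained from $\sigma$ by setting entry $k+1$ equal to $\pm1$, and put
$$\hat z:=\tfrac12\big[z(k+1,\sigma^+)+z(k+1,\sigma^-)\big].$$
Coordinate $k+1$ of $x(k+1,\sigma^\pm)$ averages to zero. The same coordinate of $x(k,\sigma)$ is zero because $g(-1)=0$. Comparing the other coordinates gives
$$\tfrac12\big[x(k+1,\sigma^+)+x(k+1,\sigma^-)\big]-x(k,\sigma)=\eta\,\sigma_ke_k+r,\qquad r:=-\frac{1+\eta}N\sum_{h=1}^N\sigma_{k-h}e_{k-h},$$
and $\|r\|=(1+\eta)/\sqrt N$. Therefore
$$\hat z-z=(1+\mu)\big(\eta\,\sigma_ke_k+r,\;\rho(e_{k+1}-e_k)\big)-\tfrac\eta2(\sigma_ke_k,0).$$
Subtracting $F(z)$, we obtain
$$\hat z-z-F(z)=\mu\eta\,(\sigma_ke_k,0)+(1+\mu)\big(r,\;\rho(e_{k+1}-e_k)\big)-\mu p .$$
Since $\mu\le1/N\le1$ and $\eta\le1/25$,
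$$\|\hat z-z-F(z)\|\le\frac{0.04+2.08+0.15+1.5}{\sqrt N}\le\frac4{\sqrt N}.$$
Together with (4.2), this shows that $s:=z-\hat z$ is $\xi_0$–admissible at $z$, where
$$\xi_0:=\frac8{\eta\sqrt N}\le12\Lambda\sqrt\mu .$$
Also, $\|D(z)\|\le\|z\|$, so (4.2) gives
$$\gamma(z)\ge\frac{\|D(z)\|}{5\|z\|}\ge\frac{\eta}{32\sqrt N}=\frac{\eta^2\xi_0}{256}.$$
This proves (ii).

*Step 4: convex and quasi–convex functions.* Let $f$ be quasi–convex, and let $z$ maximize $f$ over $Z$. Define $\hat z$ and $s$ as in Step 3. Since $\hat z$ is the midpoint of two points of $Z$, we have $f(\hat z)\le f(z)$. For $t>0$,
$$z=\frac t{1+t}\,\hat z+\frac1{1+t}\,(z+ts).\tag{4.3}$$
If $f$ is convex, (4.3) gives $f(z+ts)\ge f(z)$. This proves (iii).

Finally, suppose that $f$ is a continuous quasi–convex $\xi_0$–merit function. Then $z+ts$ belongs to the open convex set $O:=\{f<f(z)\}$ for some $t>0$. The convex set $C:=\{f\le f(z)\}$ contains $O$ and $\hat z$, so (4.3) shows that $z$ is an interior point of $C$. Since $z\notin O$, some open half–space with $z$ on its boundary is disjoint from $O$. Its intersection with the interior of $C$ is a nonempty open set on which $f$ is constant. This contradicts Definition 2.1 at any nonzero point of that set, and proves (iv). ■

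**Remarks.**

1) Let $\xi^*(\theta,\mu)$ be the supremum of those $\xi$ for which every maximal monotone operator that satisfies (H$_\theta$) and is strongly monotone with modulus $\mu$, in any dimension, has a convex $\xi$–merit function. Then $\xi^*(0,\mu)=1$. For $\theta>0$ and $\mu\le1$, Lemma 2.1 and Theorem 4.1 give
$$\sqrt{\frac\mu{1+\mu}}\;\le\;\xi^*(\theta,\mu)\;\le\;12\sqrt\mu\,\big(5\log_2(2/\mu)\big)^{2+4\cot^2\theta}.$$
The lower bound does not use (H$_\theta$). Thus the sector hypothesis improves the tolerance of convex merit functions by at most a polylogarithmic factor, although it raises the tolerance of general merit functions to $\cos\theta$.

2) The operator in Theorem 4.1 has a smooth inverse, so it satisfies the quadratic growth hypothesis (H1) of [15]. Take $\theta<\pi/3$ and $\mu$ small. Then the damped VMPPA with the tolerance $0.5$ of [15] converges linearly from every starting point, by Remark 4 after Theorem 3.1. Yet no convex function decreases along all the directions that this tolerance admits.

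Theorem 4.1 concerns all directions that pass the acceptance test. We do not claim that the BFGS or Broyden formulas generate the particular directions used in its proof. Two further issues remain open. We do not know whether the logarithmic factor can be removed. Since the dimension of our example grows like $1/\mu$, we also do not know whether convex merit functions exist with a positive tolerance that depends only on $n$ and $\theta$. By Theorem 4.1, for fixed $\theta>0$ any such tolerance must be $O(n^{-1/2}\log^q n)$.

## References

[1] S. Agmon. *Lectures on Exponential Decay of Solutions of Second–Order Elliptic Equations.* Princeton University Press, 1982.

[2] E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. In *Nonlinear Functional Analysis*, Proc. Sympos. Pure Math. 18, Part 1. American Mathematical Society, 1970.

[3] J.–B. Baillon and G. Haddad. Quelques propriétés des opérateurs angle–bornés et $n$–cycliquement monotones. *Israel J. Math.*, 26:137–150, 1977.

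[4] F. Blanchini and C. Savorgnan. Stabilizability of switched linear systems does not imply the existence of convex Lyapunov functions. *Automatica*, 44:1166–1170, 2008.

[5] J.V. Burke and M. Qian. A variable metric proximal point algorithm for monotone operators. *SIAM J. Control and Optimization*, 37:353–375, 1999.

[6] P.L. Combettes and B.C. Vũ. Variable metric quasi–Fejér monotonicity. *Nonlinear Analysis*, 78:17–31, 2013.

[7] T.Z. Boulmezaoud, P. Cieutat, and A. Daniilidis. Gradient flows, second–order gradient systems and convexity. *SIAM J. Optimization*, 28:2049–2066, 2018.

[8] T. Kato. *Perturbation Theory for Linear Operators.* Springer, 1966. (General reference for sectorial matrices and forms.)

[9] M.I. Freidlin and A.D. Wentzell. *Random Perturbations of Dynamical Systems.* Springer, 1984.

[10] B. Goujaud, A. Dieuleveut, and A. Taylor. Counter–examples in first–order optimization: a constructive approach. arXiv:2303.10503, 2023.

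[11] A. Horn and R. Steinberg. Eigenvalues of the unitary part of a matrix. *Pacific J. Math.*, 9:541–550, 1959.

[12] X. Li, R.T. Rockafellar, and D. Sun. Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization. arXiv:2609.23519, 2026.

[13] A.P. Molchanov and Ye.S. Pyatnitskiy. Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. *Systems and Control Letters*, 13:59–64, 1989.

[14] L.A. Parente, P.A. Lotito, and M.V. Solodov. A class of inexact variable metric proximal point algorithms. *SIAM J. Optimization*, 19:240–260, 2008.

[15] M. Qian and J.V. Burke. On the local super–linear convergence of a matrix secant implementation of the variable metric proximal point algorithm for monotone operators. In M. Fukushima and L. Qi, editors, *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 317–334. Kluwer, 1998.

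[16] R.T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 17:497–510, 1966.

[17] M.V. Solodov and B.F. Svaiter. A hybrid projection–proximal point algorithm. *J. Convex Analysis*, 6:59–70, 1999.
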